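# Sampling Error, Rounding and Bell's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give each of $N$ isolated units one of two treatments by coin toss, and add up the responses. If every unit has two potential outcomes, at least a fixed distance apart, the variance of the total is at least of order $N$. This paper treats that square root law as a Bell inequality and determines how far quantum mechanics violates it. Suppose the responses are bounded, and their distributions under the two treatments converge to finitely supported laws whose moments first differ at order $k$. Then the smallest variance allowed by quantum mechanics has exact order $N^{1/\lceil k/2\rceil}$.

With unbounded responses and infinite dimensional systems, the error need not grow at all. Without communicating, $N$ entangled parties can each replace a private real number by an integer so that the sum has mean square error at most $1/4+\varepsilon$. On worst case inputs, full communication cannot beat $1/4$, while shared randomness cannot beat order $N$.

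With high probability, and moving each number by only a logarithmic amount, the parties can also control any given finite family of linear forms to within logarithmic factors of its hereditary discrepancy. For independent settings uniform on a grid, no no-signalling theory improves on the quantum covariance of the rounding errors by more than a factor $O(\log N)$. A realist explanation of the bounded total needs causal interactions of order proportional to $N$.

## 1. Introduction

Bell's (1964) theorem sets quantum mechanics against three assumptions: unperformed measurements have outcomes (realism), these outcomes do not depend on distant choices (locality), and the choices can be randomised (freedom). Gill (2014) put the theorem in a form familiar to statisticians. The assumptions turn an experiment into a spreadsheet of potential outcomes, and coin tosses decide which cells we see. Observed averages therefore cannot stray far from those of the whole spreadsheet. Gill went on to argue that realism is the assumption to give up, and suggested that it merely emerges in the everyday world.

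The spreadsheet has a second consequence. The coins create sampling error, and nothing written down in advance can cancel it. If the entries in each row differ, the observed total must fluctuate on the scale $\sqrt N$. Does this law survive the loss of realism? One might expect so, since it concerns only a total over many units.

It does not survive, and this paper finds what replaces it. For bounded outcomes, Theorem 1 gives a sequence of sharp exponents: the smallest standard deviation has order $N^{1/2},N^{1/4},N^{1/6},\dots$, according to how many moments the two outcome distributions share. For unbounded outcomes, Theorem 2 removes the growth altogether. Theorem 3 treats all linear statistics at once, in a rounding problem where entanglement does much of the work of a central planner. Theorem 4 measures how much locality a realist must give up to explain this.

The closest earlier work concerns Bell inequalities made of symmetric two-body correlations, introduced by Tura et al. (2014) and extended to many outcomes by Müller-Rigat et al. (2021). Our example with binary outcomes is one of their inequalities. As far as I know, the general exponents, their optimality in every dimension, and the rounding theorems are new.

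Totals also feature in the macroscopic locality of Navascués and Wunderlich (2010), and in its violation by Gallego and Dakić (2021). There, all the particles in one wing receive the same setting. Here each unit is randomised separately, as in Gill's spreadsheet.

## 2. The Square Root Law as a Bell Inequality

There are $N$ units, labelled by $j$. Each receives a *setting* and returns a real *outcome* $Y_j$. Put $T=\sum_jY_j$. A *model* specifies the law of $Y=(Y_1,\dots,Y_N)$ for every vector of settings. We consider three kinds.

- A *local realist* model is a random spreadsheet, independent of the settings, with a row for each unit and a column for each setting. Each unit returns the entry selected by its setting.
- A *quantum* model consists of a unit vector $\psi\in\mathcal H_1\otimes\dots\otimes\mathcal H_N$ and a self-adjoint operator $A_{j,z}$ on $\mathcal H_j$ for each unit $j$ and setting $z$. The outcomes have the joint spectral distribution of the selected operators in $\psi$. Mixed states and generalised measurements reduce to this case by dilation.
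- A model is *no-signalling* if, for each $j$, the joint law of the other outcomes does not depend on the $j$th setting.

Models of the first two kinds are no-signalling. Unless we condition on the settings, probabilities and variances include their randomness.

In this section and the next, the settings $Z_j\in\{0,1\}$ are independent fair coin tosses. The *margin* $\nu_z$ is the law of $Y_j$ given $Z_j=z$, averaged over $j$. Let $W^2(\nu_0,\nu_1)$ be the smallest mean square difference between two random variables with these laws. The next two facts are classical.

**Fact 1.** *In a local realist model,*
$$\operatorname{Var}(T)\ge \tfrac14N\,W^2(\nu_0,\nu_1).\tag{1}$$

*Proof.* Given the spreadsheet $(y_{j,z})$, the total has variance $\frac14\sum_j(y_{j,0}-y_{j,1})^2$. A random row of the random spreadsheet has margins $\nu_0$ and $\nu_1$. ∎

**Fact 2.** *If the two entries in every row differ by at least $\delta>0$, then for all real $c$ and $r\ge0$,*
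$$\Pr(|T-c|\le r)\le(2r/\delta+1)/\sqrt N.\tag{2}$$

*Proof.* Erdős (1945) showed that, for $N$ real numbers of modulus at least $\delta$, at most $\binom N{\lfloor N/2\rfloor}\le2^N/\sqrt N$ subsets have their sum in a given half-open interval of length $\delta$. Apply this to the differences $y_{j,1}-y_{j,0}$, and cover $[c-r,c+r]$ by such intervals. ∎

If we change the sign of the outcomes in one arm, $2T/N$ is the Horvitz–Thompson estimator of an average treatment effect. Its variance involves the unobservable covariance of the two potential outcomes. Neyman (1923) bounded that covariance by the Cauchy–Schwarz inequality, and Aronow, Green and Lee (2014) obtained sharp bounds from extremal couplings. Inequality (1) is the coin tossing version of their lower bound.

## 3. Bell's Theorem for a Total

Fix distinct finitely supported distributions $\mu_0,\mu_1$ on the line, with means $m_z$ and standard deviations $s_z$. Call a sequence of models, one for each $N$, *admissible* if all outcomes lie in a fixed bounded interval and the margins converge weakly to $\mu_0,\mu_1$.

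**Theorem 1.** *Let $k$ be the smallest order at which the moments of $\mu_0$ and $\mu_1$ differ, and let $d=\lceil k/2\rceil$.*

*(a) There is an admissible sequence of quantum models with*
$$\operatorname{Var}(T)=O(N^{1/d}).$$
*Its outcomes under setting $z$ lie in the support of $\mu_z$, and its local dimension is the size of the larger support.*

*(b) For every admissible sequence of quantum models, of whatever dimension, there is a $\kappa>0$ such that, for all large $N$ and all real $c$,*
$$\Pr\bigl(|T-c|>\kappa N^{1/(2d)}\bigr)\ge\kappa.\tag{3}$$
*In particular, $\operatorname{Var}(T)\ge\kappa^3N^{1/d}$.*

*(c) Over admissible sequences, the minimum of $\liminf 4\operatorname{Var}(T)/N$ is $W^2(\mu_0,\mu_1)$ for local realist models, and $(m_0-m_1)^2+(s_0-s_1)^2$ for quantum models.*

Part (c) says that the Cauchy–Schwarz lower bound, which is generally not sharp for potential outcomes, is exactly the quantum bound. The improvement obtained by coupling is a Bell inequality.

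The proof is in the Appendix, but the mechanism is short. Put $B_j=(A_{j,0}+A_{j,1})/2$, $D_j=(A_{j,0}-A_{j,1})/2$ and $M=\sum_jB_j$. The total is a measurement of $M+\sum_j(-1)^{Z_j}D_j$. Averaging over the coins removes the cross terms from its square, so
$$E(T-c)^2=\|(M-c)\psi\|^2+\sum_j\|D_j\psi\|^2.\tag{4}$$
Two operators with disjoint spectra can agree on a vector, so the second term can vanish even when the two settings never give the same outcome. Reducing the first term to $\sigma^2$ disturbs each unit by an amount of order $1/\sigma$. Matching moments hide the first $d-2$ orders of this disturbance from $D_j$. We are left with $\sigma^2+N\sigma^{-2(d-1)}$, which has order $N^{1/d}$ at best.

Here is a consequence with no condition on the margins.

**Corollary 1.** *Fix $d\ge1$. Allow only the outcomes $0,2,\dots,2d-2$ under setting $0$, and $1,3,\dots,2d-1$ under setting $1$. The smallest variance of $T$ is $N/4$ under local realism, and has exact order $N^{1/d}$ in quantum mechanics.*

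*Proof.* Fact 1 gives $N/4$, attained when every row is $(0,1)$. For the quantum upper bound, let $\mu_z$ be the $\operatorname{Bin}(2d-1,\frac12)$ law conditioned on parity $z$. The sum $\sum_y(-1)^y\binom{2d-1}{y}y^h$ is first nonzero at $h=2d-1$, so Theorem 1(a) applies.

For the lower bound, the polynomial $\prod_{h=0}^{d-1}(y-2h)^2$ has mean $0$ under $\nu_0$ and mean at least $1$ under $\nu_1$. Some moment of order at most $2d$ therefore differs by at least a positive constant depending only on $d$. Fact 4 in the Appendix then gives (3). ∎

For $d=2$, the inequality $\operatorname{Var}(T)\ge N/4$ is a relabelling of inequality (19) of Müller-Rigat et al. (2021). The upper bound in that case is essentially the spin squeezing calculation of Tura et al. (2015).

For every $d\ge2$, a single observation of $T$ now separates the theories. Let $c$ be the quantum mean, and reject local realism if $|T-c|\le N^{1/3}$. By (2) and Chebyshev's inequality, both error probabilities are $O(N^{-1/6})$. Realism is rejected because the total is too accurate. For related witnesses based on collective measurements, Wagner et al. (2017) need a number of runs proportional to $N$.

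I leave open what the exponents in Theorem 1 become for general no-signalling models.

## 4. Rounding Without Communication

Now let the setting of unit $j$ be a real number $x_j$. The unit must replace it by an integer, not necessarily an adjacent one. Its outcome is the error, so $Y_j\in x_j+\mathbb Z$. I call a model with this property, and with finite second moments, a *rounding model*. The total $T$ is the error in the sum. Halving the settings and outcomes in Corollary 1 gives an example.

**Fact 3.** *Let $\Psi$ be a real Lipschitz function on $[-\pi,\pi]^N$ which vanishes on the boundary and has $\int\Psi^2=1$. There is a quantum rounding model in which, for all $x,a\in\mathbb R^N$,*
$$E(a\cdot Y\mid x)=0,\qquad E\bigl((a\cdot Y)^2\mid x\bigr)=\int(a\cdot\nabla\Psi)^2.\tag{5}$$

*Proof.* Take $\mathcal H_j=L^2(-\pi,\pi)$ and the state $\Psi$. For each $x_j$, the functions $(2\pi)^{-1/2}e^{iy_j\theta_j}$ with $y_j\in x_j+\mathbb Z$ form an orthonormal basis. Unit $j$ measures in this basis. The probability of $y\in x+\mathbb Z^N$ is $|\widehat\Psi(y)|^2$, where
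$$\widehat\Psi(y)=(2\pi)^{-N/2}\int e^{-iy\cdot\theta}\Psi(\theta)\,d\theta.$$
Integration by parts produces no boundary terms, so $-i\,a\cdot\nabla\Psi$ has coefficients $(a\cdot y)\widehat\Psi(y)$. Parseval's identity gives (5), since $\int\Psi\,a\cdot\nabla\Psi=0$. ∎

The ingredients are familiar. The bases are those of Shannon's sampling theorem; see Kempf (2000) for the operator viewpoint. Finite versions appear in the Bell tests of Collins et al. (2002) and Zohren and Gill (2008). Entangled phases were used to compute modular sums by Mermin (1990) and Buhrman et al. (1999). That a quantum distribution can change while its moments stay fixed goes back to Aharonov, Pendleton and Petersen (1969). Here these ideas control an ordinary sum of real numbers.

**Theorem 2.** *For every $N$ and $\varepsilon>0$ there is a quantum rounding model, with infinite dimensional local spaces and unbounded outcomes, such that for every $x\in\mathbb R^N$,*
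$$E(T\mid x)=0,\qquad E(T^2\mid x)\le\tfrac14+\varepsilon.$$

*Proof.* Write $\theta=t\mathbf 1+w$ with $w\perp\mathbf 1=(1,\dots,1)$, and fix a small $\eta>0$. Let $f(t)=\cos\bigl(\pi t/(2\pi-2\eta)\bigr)$ for $|t|\le\pi-\eta$, and $f(t)=0$ otherwise. Let $g$ be a nonzero smooth real function supported in $|w|<\eta$. Apply Fact 3 with $\Psi\propto f(t)g(w)$. Since $\mathbf 1\cdot\nabla=\partial/\partial t$,
$$E(T^2\mid x)=\frac{\int f'^2}{\int f^2}=\frac{\pi^2}{4(\pi-\eta)^2}.$$
This tends to $1/4$ as $\eta\to0$. ∎

The constant cannot be improved even with full communication, since $|T|\ge\frac12$ whenever $\sum_jx_j\in\frac12+\mathbb Z$.

To compare the three kinds of model, fix an integer $q\ge2$ and draw the settings $X_j$ independently and uniformly from $\{0,1/q,\dots,(q-1)/q\}$. Their variance is $v_q=(1-q^{-2})/12\ge1/16$. Let $\Sigma$ be the covariance matrix of $Y$, and let $\preceq$ denote the positive semidefinite order. Below, $C$ stands for a sufficiently large absolute constant.

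**Theorem 3.**

*(a) In a local realist rounding model, $\Sigma$ is invertible and all eigenvalues of $\Sigma^{-1}$ are at most $1/v_q$. In particular, $\operatorname{Var}(T)\ge v_qN$.*

*(b) In a no-signalling rounding model, $\Sigma$ is invertible and all diagonal entries of $\Sigma^{-1}$ are at most $1/v_q$.*

*(c) Let $\Gamma$ be positive definite, with all diagonal entries of $\Gamma^{-1}$ at most $1$, and let $\ell\ge\log(2N)$. There is a quantum rounding model of the kind in Fact 3 such that, for all $x,a\in\mathbb R^N$,*
$$E(a\cdot Y\mid x)=0,\qquad E\bigl((a\cdot Y)^2\mid x\bigr)\le C\ell\,a^\top\Gamma a,$$
$$\Pr\Bigl(|a\cdot Y|>C\ell\sqrt{a^\top\Gamma a}\ \Big|\ x\Bigr)\le e^{-\ell}.$$

*(d) The logarithm in the variance bound is necessary. For all large $N$ there is a $\Gamma$ as in (c) such that no no-signalling rounding model has $\Sigma\preceq C^{-1}(\log N)\Gamma$.*

Taking $\Gamma=\Sigma/v_q$ in (c), we see that quantum mechanics matches the covariance bound of *every* no-signalling rounding model to within a factor $O(\log 2N)$.

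Suppose we care about $m$ linear forms, the rows of an $m\times N$ matrix $F$. Its *factorisation norm* $\gamma_2(F)$ is the minimum, over factorisations $F=PQ$, of the largest Euclidean row length of $P$ times the largest Euclidean column length of $Q$.

**Corollary 2.** *There is a quantum rounding model such that, for every $x$, with probability at least $1-1/(2mN)$,*
$$\|Y\|_\infty\le C\log(2mN),\qquad\|FY\|_\infty\le C\log(2mN)\,\gamma_2(F).$$
*With the random settings above, every no-signalling rounding model has a coordinate of $FY$ with variance at least $v_q\gamma_2(F)^2$.*

*Proof.* Scale an optimal factorisation so that the columns of $Q$ have length at most $1$ and the rows of $P$ at most $\gamma_2(F)$. Put $\Gamma=2(Q^\top Q+I)^{-1}$. It satisfies the hypothesis of (c), and also $\Gamma\preceq2I$ and $Q\Gamma Q^\top\preceq2I$. Apply (c), with $\ell=2\log(2mN)$, to the $N$ coordinates and the $m$ rows. For the lower bound, use (b) in the factorisation $F=(F\Sigma^{1/2})\Sigma^{-1/2}$. ∎

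The usual benchmark for a planner who sees all of $x$ is the *hereditary discrepancy*,
$$\operatorname{herdisc}(F)=\max_J\ \min_{\epsilon\in\{\pm1\}^J}\|F_J\epsilon\|_\infty,$$
where $J$ runs over sets of columns. The planner can always achieve $\|FY\|_\infty\le\operatorname{herdisc}(F)$ using adjacent integers (Lovász, Spencer and Vesztergombi, 1986). Matoušek, Nikolov and Talwar (2020) proved that $\gamma_2(F)\le C\log(2m)\operatorname{herdisc}(F)$. Our isolated parties therefore meet the planner's guarantee to within a factor $C\log^2(2mN)$. For instance, they can get all $N$ cumulative sums right to within $O(\log^2N)$.

They pay by using integers which are not adjacent to their inputs. Some such payment is unavoidable. If the errors were bounded independently of $N$, the proof of Corollary 1 would make the variance of $T$ grow as a power of $N$, already for $q=2$.

## 5. Realism Without Locality

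Could we keep potential outcomes and allow a little interference between units? Say that a model is *realist of order $h$* if there is a hidden variable $\lambda$, independent of the settings, with the following property. Given $\lambda$, each outcome is a sum of deterministic functions, each involving at most $h$ settings. Every setting may then affect every outcome, and only the order of the causal interactions is limited. Barrett et al. (2007) studied a different relaxation, allowing communication over limited distances.

**Theorem 4.** *Consider a rounding model with the random settings of Section 4.*

*(a) If it is realist of order $h$, then $\operatorname{Var}(T)\ge v_qN/h$.*

*(b) Let $q=3$ and $N\ge5$. If it is a mixture of models in each of which the units split into two nonempty, independent, no-signalling groups, then $\operatorname{Var}(T)\ge8/27$.*

By (a), a realist account of Theorem 2 with $\varepsilon\le1/16$ needs interactions of order at least $N/5$. By (b), since $8/27>1/4$, the variance of the total alone can certify genuinely $N$-party nonlocality, in the no-signalling sense.

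Even the qubit model of Corollary 1 forces $h$ to be at least a constant times $\sqrt N$. It therefore cannot be explained by independent groups smaller than that, however the members of a group cooperate. In the same scenario of two settings, two outcomes and symmetric two-body correlations, Baccari et al. (2019) obtained witnesses for depths up to six.

## 6. Loopholes

The units really must be isolated. If they are measured one after another, a classical device with memory can carry the rounding error forward and keep the total bounded. So there is no martingale version of (2) which allows arbitrary memory, as there is for Gill's inequality. We need his picture of simultaneous runs in separate laboratories.

Missing outcomes are less troublesome. In Corollary 1, let a unit which fails report a fixed permitted value $b_z$ for its setting $z$. Facts 1 and 2 remain valid, with no fair sampling assumption.

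Suppose that, in the quantum experiment, the failure indicators $\xi_j$ have probability $\eta$ and are independent of each other and of everything else. The reported total is
$$(1-\eta)T+\eta\sum_jb_{Z_j}+\sum_j(\xi_j-\eta)(b_{Z_j}-Y_j).$$
With $R=2d-1$, its standard deviation is at most $\sqrt{\operatorname{Var}(T)}+3R\sqrt{\eta N}$. For $d\ge2$ and any fixed $\eta<1/(36R^2)$, the variance therefore stays below $N/4$ for all large $N$. The violation survives a failure rate which does not shrink with $N$.

## Appendix: Proofs of Theorems 1, 3 and 4

For Theorem 1, rescale so that all outcomes lie in $[-1,1]$. We may then assume $\|A_{j,z}\|\le1$. Operators on $\mathcal H_j$ are also regarded as operators on the tensor product.

### Proof of Theorem 1(a) and (c)

*One unit.* Let $A_z$ be multiplication by $y$ on $L^2(\mu_z)$. Make the two dimensions equal by adding to the smaller space a summand on which $A_z$ is a scalar from the support of $\mu_z$. The moments agree up to order $2d-2$, so the vectors $1,y,\dots,y^{d-1}$ have the same Gram matrix in both spaces. Identify the spaces by a unitary which matches these vectors.

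We obtain a unit vector $\phi$, in which $A_z$ has law $\mu_z$, such that $A_0^h\phi=A_1^h\phi$ for $h\le d-1$. Put $B=(A_0+A_1)/2$ and $D=(A_0-A_1)/2$. By induction, $B^h\phi=A_z^h\phi$ for $h\le d-1$, and $DB^h\phi=0$ for $h\le d-2$. For $\phi_t=e^{itB}\phi$, Taylor's formula gives
$$\|D\phi_t\|\le|t|^{d-1}.\tag{6}$$

When $d=1$ and $s_0s_1>0$, choose the unitary to match the vectors $(y-m_z)/s_z$ as well. Then, and also when $s_0s_1=0$,
$$4\|D\phi\|^2=(m_0-m_1)^2+(s_0-s_1)^2.\tag{7}$$

*The state.* Give every unit these operators. Let $g$ be the square root of the normal density with mean $0$ and variance $\sigma^2$, and put $\psi_c=g(M-c)\phi^{\otimes N}$. Let $\tau$ be normal with mean $0$ and variance $1/(4\sigma^2)$. Then
$$\int g(u-c)g(u'-c)\,dc=e^{-(u-u')^2/(8\sigma^2)}=Ee^{i\tau(u-u')}.$$
Expanding in eigenvectors of $M$ gives
$$\int|\psi_c\rangle\langle\psi_c|\,dc=E\bigl(|\phi_\tau\rangle\langle\phi_\tau|^{\otimes N}\bigr),\qquad\int\|(M-c)\psi_c\|^2dc=\sigma^2.\tag{8}$$
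Draw $c$ with density $\|\psi_c\|^2$ and use the state $\psi_c/\|\psi_c\|$. By (4) and (8),
$$E(T-c)^2=\sigma^2+N\,E\|D\phi_\tau\|^2.\tag{9}$$
For $d\ge2$, take $\sigma^2=N^{1/d}$. By (6), the right side is $O(N^{1/d})$. For $d=1$, take $\sigma^2=\sqrt N$. The right side is then $N\|D\phi\|^2+o(N)$.

*The margins.* Fix $z$ and a point $y$ in the support of $\mu_z$. Let $\Pi_j$ be the spectral projection of $A_{j,z}$ at $y$, and put $H=N^{-1}\sum_j\Pi_j-\mu_z(y)$. Given $c$, the error $\nu_z(y)-\mu_z(y)$ is the expectation of $H$.

In the product state $\phi_t^{\otimes N}$, the expectation of $H^2$ is at most $4t^2+1/N$. By Jensen's inequality and (8), the mean square of the error over $c$ is at most $\sigma^{-2}+1/N$, which tends to zero.

There are finitely many pairs $(z,y)$. So there is a set of values of $c$, of probability $1-o(1)$, on which all the errors are uniformly $o(1)$. For some $c$ in this set, the conditional mean of $(T-c)^2$ is at most $1+o(1)$ times (9). Fixing that $c$ proves (a). Together with (7), it also shows that the quantum value in (c) is attained.

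*The rest of (c).* In any quantum model, consider the vectors $\alpha_z=N^{-1/2}(A_{j,z}\psi)_j$ and $e=N^{-1/2}(\psi)_j$ in the direct sum of $N$ copies of the whole space. The component of $\alpha_z$ along the unit vector $e$ is the mean of $\nu_z$. The length of the remaining component is the standard deviation of $\nu_z$. By (4), $4\operatorname{Var}(T)/N\ge\|\alpha_0-\alpha_1\|^2$, and the triangle inequality gives the quantum lower bound.

The local realist lower bound follows from (1). It is attained by spreadsheets whose empirical row distributions converge to an optimal coupling. ∎

### Proof of Theorem 1(b)

It suffices to prove the following uniform statement.

**Fact 4.** *For every $d\ge1$ and $\Delta>0$ there are $\kappa>0$ and $N_0$ with this property. If a quantum model has $N\ge N_0$, outcomes in $[-1,1]$, and margins whose $k$th moments differ by at least $\Delta$ for some $k\le2d$, then (3) holds for all $c$.*

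*Proof.* For $0<t\le1$, put
$$V_{j,z}=e^{itA_{j,z}},\qquad U_j=\tfrac12(V_{j,0}+V_{j,1}),\qquad R_j=\tfrac12(V_{j,0}-V_{j,1}).$$
Since $U_j^*U_j+R_j^*R_j=1$, we have
$$L_j:=1-(U_j^d)^*U_j^d=\sum_{h=0}^{d-1}(R_jU_j^h)^*(R_jU_j^h).\tag{10}$$
The operators $L_j$ commute and lie between $0$ and $1$.

*Step 1: if $L_j$ is small, the moments nearly agree.* Drop the index $j$. Let $\|v\|\le1$ and $\beta^2=\langle v,Lv\rangle$. Put
$$K_z=\frac{V_z-1}{it},\qquad K=\frac{U-1}{it}.$$
Then $\|K_z\|\le1$, $\|K_z-A_z\|\le t/2$ and $K_z-K=\pm R/(it)$. By (10) and the binomial theorem, $\|RK^hv\|\le(2/t)^h\beta$ for $h\le d-1$. The identity
$$K_z^n-K^n=\sum_{h=0}^{n-1}K_z^{n-1-h}(K_z-K)K^h$$
therefore gives $\|(K_z^n-K^n)v\|\le2^dt^{-d}\beta$ for $n\le d$. Hence
$$\|(A_0^n-A_1^n)v\|\le2^{d+1}t^{-d}\beta+dt\qquad(n\le d).$$
Write $k=n+n'$ with $n,n'\le d$, and use $\langle v,A_z^kv\rangle=\langle A_z^nv,A_z^{n'}v\rangle$. We obtain
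$$|\langle v,(A_0^k-A_1^k)v\rangle|\le2^{d+2}t^{-d}\beta+2dt.\tag{11}$$

*Step 2: if $T$ is concentrated, $\sum_jL_j$ is usually small.* Suppose $\Pr(|T-c|>r)<\kappa$, and put $\epsilon=t^2r^2/2+2\kappa$. Let $\mathcal U=e^{-itc}\prod_jU_j$, a contraction. Since the coins are independent,
$$\operatorname{Re}\langle\psi,\mathcal U\psi\rangle=E\cos\bigl(t(T-c)\bigr)\ge1-\epsilon.$$
Thus $\|\mathcal U\psi-\psi\|\le\sqrt{2\epsilon}$, and so $\|\mathcal U^d\psi-\psi\|\le d\sqrt{2\epsilon}$. With $\mathcal L=\sum_jL_j$,
$$1-2d\sqrt{2\epsilon}\le\|\mathcal U^d\psi\|^2=\Bigl\langle\psi,\prod_j(1-L_j)\psi\Bigr\rangle\le\langle\psi,e^{-\mathcal L}\psi\rangle.$$
Let $v$ be the projection of $\psi$ on the spectral subspace $\mathcal L\le1$. The last expression is at most $1-\frac12\|\psi-v\|^2$. Therefore
$$\|\psi-v\|^2\le4d\sqrt{2\epsilon},\qquad\sum_j\langle v,L_jv\rangle\le1.\tag{12}$$

*Step 3: comparison.* The operator $N^{-1}\sum_j(A_{j,0}^k-A_{j,1}^k)$ has norm at most $2$, and its expectation in $\psi$ has modulus at least $\Delta$. Replacing $\psi$ by $v$ changes that expectation by at most $4\|\psi-v\|$. Average (11) over $j$, and use (12) and the Cauchy–Schwarz inequality:
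$$\Delta\le2^{d+2}t^{-d}N^{-1/2}+2dt+8\sqrt d\,(2\epsilon)^{1/4}.$$
Choose $t=(2^{d+4}/\Delta)^{1/d}N^{-1/(2d)}$ and $r=\kappa N^{1/(2d)}$. The first term equals $\Delta/4$. For large $N$ we have $t\le1$, and the second term is at most $\Delta/4$. Finally, $\epsilon$ does not depend on $N$ and tends to zero with $\kappa$, so the third term is at most $\Delta/4$ for small $\kappa$. This is a contradiction. ∎

### Proof of Theorem 3

We use one elementary observation: $q$ distinct points of $q^{-1}\mathbb Z$ have mean square distance at least $v_q$ from any real number. Indeed, after sorting, their pairwise differences are at least those of $q$ consecutive points, so their variance is at least $v_q$.

*(a)* Given the spreadsheet, the outcomes are independent and each has variance at least $v_q$. Hence $\Sigma\succeq v_qI$.

*(b)* By no-signalling, the outcomes other than $Y_j$ are jointly independent of $X_j$. Let $U$ be an affine function of them. Then
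$$E(Y_j-U)^2\ge E\operatorname{dist}(U,X_j+\mathbb Z)^2\ge v_q.$$
Thus $a^\top\Sigma a\ge v_qa_j^2$ for all $a$ and $j$, and $\Sigma$ is invertible. Now take $a$ to be the $j$th column of $\Sigma^{-1}$.

*(c)* The hypothesis and the Cauchy–Schwarz inequality give
$$\|a\|_\infty^2\le a^\top\Gamma a.\tag{13}$$
Put $p=\lceil\ell\rceil+2$, so that $p\le6\ell$, and put $S=16p\,\Gamma$. Let $\Phi(\theta)\propto\exp(-\theta^\top S\theta)$ have norm $1$ in $L^2(\mathbb R^N)$. Then $\Phi^2$ is the centred normal density with covariance $(4S)^{-1}$, and
$$\|a\cdot\nabla\Phi\|^2=a^\top Sa,\qquad\langle\Phi,\Phi(\cdot+u)\rangle=e^{-u^\top Su/2}.$$
Each coordinate has variance at most $1/(64p)$ under this density. The set $\|\theta\|_\infty>\frac12$ therefore has probability $\rho\le2Ne^{-8p}\le\frac12e^{-7p}$.

Let $\chi(\theta)=\min\{1,\max(0,\frac32-\|\theta\|_\infty)\}$, and apply Fact 3 to $\Psi=\chi\Phi/\|\chi\Phi\|$. We have $\|\chi\Phi\|^2\ge1-\rho\ge\frac12$, and $|a\cdot\nabla\chi|\le\|a\|_\infty$ almost everywhere. By (13),
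$$\|a\cdot\nabla\Psi\|^2\le2\bigl(\sqrt{a^\top Sa}+\|a\|_\infty\bigr)^2\le50p\,a^\top\Gamma a.$$
This proves the statements about moments.

For the tail bound, fix $x$. Since $\langle\Psi,\Phi\rangle\ge1-\rho$, we have $\|\Psi-\Phi\|\le\sqrt{2\rho}\le16^{-p}$. If $\|u\|_\infty\le1$, the translate $\Psi(\cdot+u)$ is still supported in $[-\pi,\pi]^N$, and its coefficients are $e^{iu\cdot y}\widehat\Psi(y)$. By Parseval's identity, $Ee^{iu\cdot Y}=\langle\Psi,\Psi(\cdot+u)\rangle$. Hence
$$\bigl|Ee^{iu\cdot Y}-e^{-u^\top Su/2}\bigr|\le2\cdot16^{-p}.\tag{14}$$

Normalise $a\ne0$ by $a^\top Sa=1$, and put $\zeta=a\cdot Y$ and $t_0=1/(4\sqrt p)$. By (13), $\|a\|_\infty\le t_0$. For $0\le t\le t_0$, the function $\sin^{2p}(t\zeta)$ is a combination of exponentials $e^{is\zeta}$ with $|s|\le2pt_0$, whose coefficients have absolute sum $1$. Each has $\|sa\|_\infty\le1/8$, so (14) applies. The $2p$th moment of a standard normal variable is at most $p^p$, so
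$$E\sin^{2p}(t\zeta)\le(t^2p)^p+2\cdot16^{-p}\le3\cdot16^{-p}.$$
If $|\zeta|\ge\pi/t_0$, then $\sin^2(t\zeta)\ge\frac12$ on at least a quarter of $[0,t_0]$. Averaging over $t$ gives
$$\Pr(|\zeta|\ge4\pi\sqrt p)\le12\cdot8^{-p}\le e^{-\ell}.$$
Without the normalisation, the threshold is $16\pi p\sqrt{a^\top\Gamma a}$, as required.

*(d)* Let $m$ be the largest even integer with $10^m\le N$, and put $n=m/2-1$. Choose a $\frac12$-net of the unit sphere in $\mathbb R^m$ with at most $5^m$ points. Let $Q$ have as columns all vectors $s\omega$, with $\omega$ in the net and $s\in\{2^{-m},2\cdot2^{-m},\dots,1\}$. Add zero columns to make $N$ in all, and put $\Gamma=2(Q^\top Q+I)^{-1}$.

Take a no-signalling rounding model and put $G=Q(Y-EY)$. If $\Sigma\preceq K\Gamma$, then $E|G|^2\le2Km$. Since $m$ has order $\log N$, it is enough to show that $E|G|^2>n^2/(128\pi^2)$ for large $m$. Suppose not.

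The variable $e^{2\pi iY_j}=e^{2\pi iX_j}$ has mean zero and is independent of the other outcomes. So $Ee^{i\xi\cdot G}=0$ whenever $\xi$ has inner product $2\pi$ with some column of $Q$.

Given any $\xi$ with $|\xi|=4\pi$, choose a net point with $\xi\cdot\omega\ge2\pi$. Put $s_*=2\pi/(\xi\cdot\omega)\in[\frac12,1]$, and round it up to a grid value $s$. The characteristic function vanishes at $(s_*/s)\xi$, which is within $8\pi2^{-m}$ of $\xi$. Therefore
$$|Ee^{i\xi\cdot G}|\le8\pi2^{-m}E|G|\le n2^{-m}.$$
Averaging over the sphere $|\xi|=4\pi$ gives
$$Eb(4\pi|G|)\le n2^{-m},\qquad b(r)=n!\,(2/r)^nJ_n(r).\tag{15}$$

The Bessel function satisfies $|J_n|\le1$, and its positive zeros $r_l$ satisfy
$$r_l>n,\qquad\sum_lr_l^{-2}=\frac1{4(n+1)},\qquad b(r)=\prod_l\Bigl(1-\frac{r^2}{r_l^2}\Bigr);$$
see Watson (1944, Chapter 15). Using $\log(1-u)\ge-2u$ on $[0,\frac14]$, we get $b\ge e^{-n/8}$ on $[0,n/2]$. Also $b>0$ on $[0,n]$, and $b\ge-n!\,(2/n)^n$ beyond $n$.

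By Markov's inequality, $4\pi|G|\le n/2$ with probability at least $\frac12$. So (15) implies
$$\tfrac12e^{-n/8}\le n!\,(2/n)^n+n2^{-m}.$$
By Stirling's formula the right side is $O\bigl(n(2/e)^n\bigr)$. Since $\log(e/2)>1/8$, this is impossible for large $n$. ∎

### Proof of Theorem 4

*(a)* Condition on $\lambda$, and write $T=\sum_JT_J$ for the orthogonal analysis of variance decomposition over sets $J$ of settings (Efron and Stein, 1981). Only sets with $|J|\le h$ occur. With $X_{-j}$ denoting the settings other than $X_j$,
$$\sum_jE\operatorname{Var}(T\mid X_{-j})=\sum_J|J|\,ET_J^2\le h\operatorname{Var}(T).$$
But $T\equiv\sum_jX_j\pmod1$. As one setting runs through its $q$ values, $T$ takes $q$ distinct values in $q^{-1}\mathbb Z$. Each term on the left is therefore at least $v_q$. Finally, the unconditional variance is at least the mean of the variance given $\lambda$.

*(b)* It is enough to treat one component of the mixture. The two group totals are then independent, and one group has at least three members. Let $T'$ be its total, and let $\Theta$ be the sum of its settings modulo $1$.

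By no-signalling, $E(T'\mid x)$ and $E(T'^2\mid x)$ are sums of functions of at most two settings. Any two settings are jointly independent of $\Theta$. So, conditionally on each value of $\Theta$, the total $T'$ has its unconditional mean and variance.

Given $\Theta=r$, we have $T'\in r+\mathbb Z$. Its variance is then at least $u(1-u)$, where $u$ is the fractional part of $ET'-r$. Some $r\in\{0,\frac13,\frac23\}$ gives $u\in[\frac13,\frac23]$, so $\operatorname{Var}(T')\ge2/9$. By the proof of Theorem 3(b), the other total has variance at least $v_3=2/27$. These add up to $8/27$. ∎
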